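# Sharp Growth Thresholds for Least Squares Inference with a Gaussian Fractional $d=1/2$ Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duffy and Kasparis (2021) showed that least squares $t$ statistics are asymptotically normal in a predictive regression on $g(x_t)$, when $x_t$ is fractionally integrated of order $1/2$ and $g$ is asymptotically homogeneous. We determine how far the restriction on $g$ can be relaxed. We take a Gaussian type II regressor with nonnegative coefficients $j^{-1/2}+O(j^{-3/2})$, and i.i.d. errors that may be correlated with its innovations. The slope $t$ statistic is asymptotically standard normal for all such errors if and only if the maximal leverage vanishes. This holds for every nonconstant $g$ dominated by a given nondecreasing envelope if and only if the envelope is $O(|x|^{1/8}e^{|x|/\sqrt8})$. For the intercept, the corresponding condition is subexponential growth. For $g(x)=e^{\lambda x}$, the threshold for the slope is $|\lambda|=1/\sqrt2$. Beyond each threshold we give examples in which the standard normal limit fails even with Gaussian errors.

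## 1. Introduction

Whether conventional critical values can be used in the predictive regression
$$y_{t+1}=\mu+\gamma g(x_t)+u_{t+1},\qquad t=1,\dots,n,\tag{1}$$
depends both on the persistence of $x_t$ and on the form of $g$. If $x_t$ is a random walk whose innovations are correlated with the errors, they fail already for $g(x)=x$. Duffy and Kasparis (2021, Theorem 4.1; henceforth DK) proved that they are valid when $x_t$ is fractionally integrated of order $1/2$, or $I(1/2)$.

DK require $g$ to be asymptotically homogeneous, in the sense of Park and Phillips (1999, 2001). The regression is then governed by observations within a few standard deviations of the origin. The condition excludes integrable, periodic and exponential functions. The exponential case arises whenever a series is $I(1/2)$ in logarithms but enters the regression in levels, which is relevant to realised volatility.

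This paper identifies the limits of DK's result within a Gaussian subclass of their model. Suppose that $x_t$ is a Gaussian type II process with nonnegative coefficients $j^{-1/2}+O(j^{-3/2})$, and that the pairs of innovations and errors are i.i.d. with finite variances. We first show that the fixed-design leverage condition of Huber (1973) is necessary and sufficient for the slope $t$ test to be valid under every such error law. No regularity is imposed on $g$, which may vary with $n$. We then obtain three sharp thresholds for validity in this sense. In the table, $g$ is not a.e. constant and $\omega$ is nondecreasing.

| Test | Regression functions | Valid if and only if |
|---|---|---|
| Intercept | all $g$ with $\lvert g(x)\rvert\le C\omega(\lvert x\rvert)$ | $\log\omega(x)=o(x)$ |
| Slope | all $g$ with $\lvert g(x)\rvert\le C\omega(\lvert x\rvert)$ | $\omega(x)=O(x^{1/8}e^{x/\sqrt8})$ |
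| Slope | $g(x)=e^{\lambda x}$, $\lambda\ne0$ | $\lvert\lambda\rvert\le1/\sqrt2$ |

The counterexamples satisfy all of DK's assumptions on the regressor and the errors. No extension of their theorem can therefore pass these thresholds. The matching positive results are proved only for the subclass just described.

The proofs use the fact that $x_t$ is a logarithmically correlated field. The link between borderline fractional processes and such fields is known in continuous time: see Neuman and Rosenbaum (2018), Hager and Neuman (2020) and Forde, Fukasawa, Gerhold and Smith (2022). Those papers relate exponential functionals to the multiplicative chaos of Kahane (1985). Our third threshold corresponds to the freezing point of Derrida and Spohn (1988). Level sets at a fixed fraction of the maximum were studied by Biskup and Louidor (2019), and level sets near the maximum by Cortines, Hartung and Louidor (2019) and Ganguly and Nam (2023). On the statistical side, Kasparis (2026) extends DK's limit theory to heavy-tailed processes, again for functionals of the standardised regressor.

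An arbitrary $g$ may place its weight on any combination of levels, between the centre and the extremes of the sample. We therefore need an estimate that is uniform over all levels and all measurable functions (Theorem 3.1). We obtain it from the tail bound of Acosta (2014), the barrier method of Bramson (1978), and a truncated second moment argument in the spirit of Berestycki (2017). The normalised sum of squares may have a random limit, so the stability condition of Lai and Wei (1982) is unavailable. Our martingale argument is instead related to that of Wang (2014). To our knowledge, the regression results of Section 4 are new.

Section 2 describes the regressor, Section 3 gives the limit theory for functionals, and Section 4 treats regression. Proofs are in the appendices.

**Notation.** $C$ and $c$ are positive constants that do not depend on $n$, and subscripts indicate dependence on other parameters. We write $a\asymp b$ if $c\le a/b\le C$. The $N[0,\sigma^2]$ density is $\varphi_{\sigma^2}$. All functions are Borel measurable, and "w.p.a.1" means with probability approaching one.

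## 2. Gaussian $I(1/2)$ processes

**Assumption G.** $x_t=\sum_{j=0}^{t-1}a_j\xi_{t-j}$, where the $\xi_t$ are i.i.d. $N[0,1]$, $a_0>0$, $a_j\ge0$, and $a_j=j^{-1/2}+O(j^{-3/2})$.

Define
$$\beta_t^2=\sum_{j<t}a_j^2,\qquad L=\beta_n^2=\log n+O(1),\qquad m=m_n=\sqrt2\log n-\tfrac3{\sqrt8}\log\log n,\qquad v=m/L.$$
Let $W_n(r)=n^{-1/2}\sum_{t\le nr}\xi_t$, and let $W$ denote its Brownian limit.

*Remark 2.1.* **(a)** Assumption G is a special case of DK's assumptions INN and FR2.

**(b)** The unit coefficient on $j^{-1/2}$ fixes the scale. A Gaussian type II ARFIMA$(0,1/2,0)$ process with innovation variance $\sigma^2$ satisfies G after multiplication by $\sqrt\pi/\sigma$.

**(c)** Nonnegativity of the $a_j$ is used only in the counterexamples.

## 3. Limit theory for general functionals

For $G\ge0$ put
$$N_n(G)=\sum_{t=1}^nG(x_t).$$
The order of $N_n(G)$ is governed by the measure
$$Q_n(G)=\int Gq_n,\qquad q_n(z)=nL^{-3/2}\,[1+(m-|z|)_+]\,e^{-z^2/2L}.$$
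We identify sets with their indicators. Clearly $q_n\le Cn\varphi_L$, and $q_n\asymp n\varphi_L$ on $[-L,L]$. Since $ne^{-m^2/2L}\asymp L^{3/2}$, for large $n$ we also have
$$q_n(m-y)\asymp(1+y)e^{vy-y^2/2L}\quad(0\le y\le m),\qquad q_n(m+y)\le Ce^{-y}\quad(y\ge0).\tag{2}$$

**Theorem 3.1.** *Suppose Assumption G holds, and let $G_n\ge0$.*

*(i) If $Q_n(G_n)=O(1)$, then $N_n(G_n)=O_p(1)$.*

*(ii) Suppose also that $\sup G_n\to0$. In every subsequential weak limit $(N,W)$ of $(N_n(G_n),W_n)$, the variable $N$ is a.s. a measurable function of $W$. If $\liminf Q_n(G_n)>0$, then $N>0$ a.s.*

*(iii) If sets $E_n$ satisfy $\liminf Q_n(E_n)>0$, then $\liminf\mathbf P\{N_n(E_n)\ge1\}>0$.*

At levels $o(\log n)$ the limit is not random.

**Proposition 3.1.** *Suppose Assumption G holds. Let $G_n\ge0$ vanish outside $[-\varepsilon_nL,\varepsilon_nL]$, where $\varepsilon_n\to0$. If $\sup G_n\to0$ and $I_n:=n\int G_n\varphi_L=O(1)$, then for each $r\in[0,1]$,*
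$$\sum_{t\le nr}G_n(x_t)=rI_n+o_p(1).$$

*Remark 3.1.* **(a)** By rescaling, (i) gives $N_n(G_n)=O_p(Q_n(G_n))$. In particular, if $Q_n(E_n)\to0$ then w.p.a.1 the set $E_n$ is not visited. If $Q_n(E_n)\to\infty$, then (ii) shows that $N_n(E_n)/Q_n(E_n)$ is bounded away from zero and infinity in probability. Together with (2), this gives
$$\max_{t\le n}x_t=m+O_p(1),\qquad\max_{t\le n}|x_t|=m+O_p(1).\tag{3}$$

**(b)** Near $\pm m$, $q_n$ is smaller than the expected occupation density by a factor of order $\log n$. Normalising by expectations would therefore give the wrong order.

## 4. Inference in parametric regressions

**Assumption ERR.** The pairs $(\xi_t,u_t)$ are i.i.d., with $\mathbf Eu_t=0$, $\mathbf Eu_t^2=1$ and $\rho:=\mathbf E\xi_tu_t$.

We call the errors *Gaussian* if $(\xi_t,u_t)$ is jointly normal. In (1), let $\bar g$ be the sample mean of $g(x_t)$, and put
$$S=\sum_{t=1}^n[g(x_t)-\bar g]^2,\qquad w_t=\frac{g(x_t)-\bar g}{S^{1/2}},\qquad\Lambda_n=\max_{t\le n}w_t^2.$$
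The maximal leverage is $\Lambda_n+1/n$. With $U_n=n^{-1/2}\sum_{t}u_{t+1}$, the least squares $t$ statistics for the slope and the intercept are
$$T_n=\sum_{t=1}^nw_tu_{t+1},\qquad T_n^\mu=\frac{(S/n)^{1/2}U_n-\bar g\,T_n}{(S/n+\bar g^2)^{1/2}}.\tag{4}$$
The Wald statistic for $(\mu,\gamma)$ is $U_n^2+T_n^2$. If $S=0$, we set $\Lambda_n=1$ and $T_n=T_n^\mu=0$.

The residual sum of squares is $\sum u_{t+1}^2-U_n^2-T_n^2$. Since $T_n$ is tight in each of the results and counterexamples below, estimating the error variance changes none of the conclusions.

### 4.1. A necessary and sufficient condition

**Theorem 4.1.** *Suppose Assumption G holds, and let $g=g_n$ be arbitrary. Let $c_n$ be a median of $g_n(x_n)$, and put $f_n=g_n-c_n$. The following are equivalent.*

*(a) $\Lambda_n\overset p\to0$.*

*(b) There are $b_n>0$ such that $Q_n(1\wedge(f_n^2/b_n))=1$ for all large $n$, and $Q_n\{f_n^2>\varepsilon b_n\}\to0$ for every $\varepsilon>0$.*

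*(c) $T_n\overset d\to N[0,1]$ for every error law satisfying ERR.*

*Under these conditions and ERR, $(W_n,U_n,T_n)\overset d\to(W,U,T)$ with $T$ independent of $(W,U)$. In particular, the Wald statistic is asymptotically $\chi^2_2$.*

*Remark 4.1.* The equivalence fails for a random walk. There $g(x)=x$ satisfies (a), but $T_n$ has a limit of Dickey–Fuller type when $\rho\ne0$.

### 4.2. Exponential regression functions

**Theorem 4.2.** *Suppose Assumptions G and ERR hold, and $g(x)=e^{\lambda x}$ with $\lambda\ne0$.*

*(i) If $|\lambda|\le1/\sqrt2$, then $\Lambda_n\overset p\to0$ and $T_n\overset d\to N[0,1]$.*

*(ii) If $|\lambda|>1/\sqrt2$ and the errors are Gaussian with $\rho\ne0$, then no subsequence of $T_n$ converges to $N[0,1]$.*

### 4.3. Growth thresholds

Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing. Let $\mathcal G(\omega)$ be the set of functions $g$ that are not a.e. constant and satisfy $\sup_x|g(x)|/\omega(|x|)<\infty$. These functions do not depend on $n$.

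**Theorem 4.3.** *Suppose Assumptions G and ERR hold.*

*(i) If $\omega(x)=O(x^{1/8}e^{x/\sqrt8})$ as $x\to\infty$, then $\Lambda_n\overset p\to0$ and $T_n\overset d\to N[0,1]$ for every $g\in\mathcal G(\omega)$. Otherwise there is a $g\in\mathcal G(\omega)$ such that, for Gaussian errors with any $\rho\ne0$, $T_n$ does not converge to $N[0,1]$.*

*(ii) If $\log\omega(x)=o(x)$, then $T_n^\mu\overset d\to N[0,1]$ for every $g\in\mathcal G(\omega)$. Otherwise there is a $g\in\mathcal G(\omega)$ with $\Lambda_n\overset p\to0$ such that, whenever $\rho\ne0$, $T_n^\mu$ has a subsequential limit with nonzero mean.*

*Remark 4.2.* **(a)** The exponent $1/8$ reflects the $\log\log n$ term in $m$. For a fixed nonconstant $g$, $S$ is at least of order $nL^{-1/2}$. The function $\omega_*(x)=x^{1/8}e^{x/\sqrt8}$ matches this order at the sample maximum:
$$\omega_*(m)^2\asymp nL^{-1/2}.\tag{5}$$

**(b)** The critical exponential rate in Theorem 4.3(i) is half that in Theorem 4.2. For a pure exponential, observations at intermediate levels enlarge $S$. A general $g$ may vanish at those levels.

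**(c)** The two failures have different causes. In (i), a few extreme observations determine the fit, and the innovation that follows a peak tends to be negative. In (ii), no observation is influential and the Wald test is valid. However, $S/n$ has a random limit that depends on $U$, so self-normalisation fails for the intercept.

## Appendix A. Proofs for Section 3

Throughout, $n$ is large, $Q=Q_n$, and $\mathcal F_t$ is generated by the innovations and errors up to time $t$. This appendix does not use $a_j\ge0$.

### A.1. Technical lemmas

Define the forecasts and the variance clock
$$X_t^l=\sum_{l\le j<t}a_j\xi_{t-j},\qquad\tau_l=L-\beta_l^2,\qquad0\le l\le n.$$
Thus $X_t^0=x_t$, $\tau_0=L$, and $l\asymp ne^{-\tau_l}$ for $l\ge1$. As $l$ decreases from $t$ to $0$, $X_t^l$ evolves as a Brownian motion that starts from zero at time $\tau_t$ and is observed at the times $\tau_l$.

Let $\mathcal L=\{1,2,4,\dots\}\cap[1,n)$. The *grid* $\{\tau_l:l\in\mathcal L\}$ divides $[0,L]$ into intervals of bounded length, and has boundedly many points in each unit interval. Put
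$$\psi(\tau)=[\tau\wedge(L-\tau)]^{1/20},\qquad\psi_l=\psi(\tau_l).$$

**Lemma A.1.** *For $B\ge1$, with probability at least $1-Ce^{-cB}$,*
$$|X_t^l|\le v\tau_l+B+\psi_l\quad\text{for all }t\le n\text{ and }l\in\mathcal L\cup\{0\}.$$

**Lemma A.2.** *Let $Z$ be a Brownian bridge from $a$ to $b$ on $[\tau',\tau'']\subset[0,L]$, and let $\psi_*=\psi(\tau')+\psi(\tau'')$. The probability that $Z\ge-\psi$ at all grid points in $(\tau',\tau'')$ is at most*
$$C(1+a_++\psi_*)(1+b_++\psi_*)/(\tau''-\tau').$$

For $B,D\ge1$ define
$$\begin{aligned}\Gamma_t&=\{x_t\ge0,\ X_t^l\le v\tau_l+B+\psi_l\text{ for all }l\in\mathcal L\cup\{0\}\},\\ \Gamma_t'&=\Gamma_t\cap\{X_t^l\le v\tau_l-\psi_l\text{ for all }l\in\mathcal L\text{ with }\psi_l\ge D\}.\end{aligned}$$

**Lemma A.3.** *Let $G\ge0$.*

*(a) $\mathbf E[G(x_t);\Gamma_t]\le C_B\,t^{-1}(t/n)^{1/8}Q(G)$.*

*(b) Let $l\in\mathcal L$ and $t\ge l$. Then $\mathbf E[G(x_t)\mathbf 1_{\Gamma'_t}\mid\mathcal F_{t-l}]$ equals $H_l(X_t^l)$ times the indicator that the constraints of $\Gamma'_t$ at lags above $l$ hold. The function $H_l$ does not depend on $t$, and*
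$$0\le H_l\le C_{B,D}\,l^{-1}e^{-\psi_l/8}Q(G).$$

*(c) If $t\ge\delta n$ and $D\ge D_0(\delta)$, then $\mathbf E[G(x_t);\Gamma_t\setminus\Gamma'_t]\le C_{B,\delta}D^{-5}n^{-1}Q(G)$.*

*(d) If $t\ge n/2$ and $G$ vanishes outside $[0,m+B-1]$, then $\mathbf E[G(x_t);\Gamma_t]\ge c_Bn^{-1}Q(G)$.*

**Lemma A.4.** *Let $I$ be a set of at least $n/4$ integers in $[n/2,n]$. For $t\in I$, let $0\le G_t\le A$ vanish for $|z|>m+B-1$ and satisfy $Q(G_t)=1$. Then*
$$\mathbf P\Big\{\sum_{t\in I}G_t(x_t)\ge c_B\Big\}\ge\frac{c_B}{1+A}.$$

### A.2. Proofs of Theorem 3.1 and Proposition 3.1

*Proof of Theorem 3.1.* Write $G=G_n$. For tightness and measurability, symmetry and additivity allow us to take $G$ supported on $[0,\infty)$.

**(i).** On the event of Lemma A.1, $N_n(G)=\sum_tG(x_t)\mathbf 1_{\Gamma_t}$. By Lemma A.3(a), the latter sum has expectation at most $C_BQ(G)$.

**(ii), measurability.** Put $Y_t=G(x_t)\mathbf 1_{\Gamma'_t}$. By Lemmas A.1 and A.3(a),(c), we can choose $B$ and then $D$ to make $N_n(G)-\sum_tY_t$ as small in probability as we wish.

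Fix these constants. Take $l\in\mathcal L\cap(\delta n/2,\delta n]$, and put $\hat Y_t=\mathbf E[Y_t\mid\mathcal F_{t-l}]$ for $t\ge l$. The terms with $t<l$ have total expectation $O(\delta^{1/8})$.

For $s\le t$, the expectation of $(Y_s-\hat Y_s)(Y_t-\hat Y_t)$ is zero if $t-s\ge l$, and is otherwise at most $\mathbf EY_sY_t$. To bound the latter, apply Lemma A.3(b) at the largest power of two not exceeding $t-s$. For any fixed power of two $k$, this gives
$$\mathbf E\Big[\sum_{t\ge l}(Y_t-\hat Y_t)\Big]^2\le C\Big(k\sup G+\sum_{l'\in\mathcal L,\ k\le l'\le l}e^{-\psi_{l'}/8}\Big).$$
The right side vanishes as $n\to\infty$, and then $k\to\infty$ and $\delta\to0$.

Now fix $\delta$. Up to the indicator of a half-line, $H_l$ is the convolution of $H_{l/2}$ with a normal density whose variance tends to $\log2$. Hence $n\hat Y_t$ is a uniformly bounded and uniformly Lipschitz function of $X_t^l$, multiplied by boundedly many half-line indicators in the variables $X_t^{l'}$, $l'\ge l$.

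If $t\le l'$, the corresponding indicator is constant. If $t\ge l'+\eta n$, then $X_t^{l'}$ has density at most $C\eta^{-1/2}$. We may therefore replace the nonconstant indicators by Lipschitz ramps of width $\eta$, at a total $L^1$ cost of $O(\eta^{1/2})$.

The weights $\sqrt n\,a_j\mathbf 1\{j\ge l'\}$ are bounded and have bounded variation. So each $X_t^{l'}$ is within $O(J^{-1/2})$ in $L^2$ of a linear combination, with bounded coefficients, of $W_n(1/J),\dots,W_n(1)$.

We have shown that for each $\varepsilon>0$ there are an integer $J$ and uniformly bounded, uniformly Lipschitz functions $F_n$ with
$$\limsup_n\mathbf P\{|N_n(G)-F_n(W_n(1/J),\dots,W_n(1))|>\varepsilon\}\le\varepsilon.$$
By the Arzelà–Ascoli theorem, the same inequality holds for $(N,W)$ with some limit function $F$. Thus $N$ is a limit in probability of functions of $W$.

**(ii), positivity.** We may assume $Q(G)=1$. Fix $J$ and $R$, and consider $J$ consecutive blocks of length $n'=\lfloor n/J\rfloor$. In the block that follows time $s$, write
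$$x_{s+t}=\mu_t+x'_t,\qquad\mu_t=X_{s+t}^t.$$
Here $\mu_t$ is $\mathcal F_s$-measurable, and $x'$ is a copy of $x$ independent of $\mathcal F_s$. For $t\in[n'/2,n']$ we have $\operatorname{Var}\mu_t\le C_J$. So with probability at least $1-C_J/R^2$, at least $n'/4$ of these $t$ satisfy $|\mu_t|\le R$.

For such $t$, let $G_t(z)=G(z+\mu_t)\mathbf 1\{|z|\le m_{n'}\}$. The definition of $q_n$ gives
$$Q_{n'}(G_t)\ge c_{J,R}\,Q_n(G\mathbf 1\{|z|\le m_{n'}-R\})\ge c_{J,R}/2.$$
The last step holds because $\sup G\to0$ and, by (2), the omitted set has bounded $Q_n$-measure.

Apply Lemma A.4 conditionally on $\mathcal F_s$, with $A=B=1$, to the functions $G_t/Q_{n'}(G_t)$. The block then contributes at least some $c'_{J,R}>0$ with conditional probability at least $p$, where $p>0$ does not depend on $J$ or $R$. Consequently
$$\limsup_n\mathbf P\{N_n(G)<c'_{J,R}\}\le(1-p)^J+JC_J/R^2.$$
Choose $J$ large, and then $R$ large.

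**(iii).** By (2), for large $B$ the set $E'_n=E_n\cap\{|z|\le m+B-1\}$ still has $Q$-measure bounded away from zero. Apply Lemma A.4 to $\mathbf 1_{E'_n}/Q(E'_n)$. ∎

*Proof of Proposition 3.1.* Let $c_{st}=\operatorname{Cov}(x_s,x_t)$. We have
$$\varphi_{\beta_t^2}\le\frac{L^{1/2}}{\beta_t}\varphi_L,\qquad\frac L{\beta_t^2}\le C\Big(1+\log\frac nt\Big),\qquad|c_{st}|\le\log\frac n{|t-s|\vee1}+C.\tag{6}$$
For $t\ge\delta n$, $\varphi_{\beta_t^2}/\varphi_L\to1$ uniformly on the support of $G_n$. The mean of the sum is therefore $rI_n+o(1)$.

For $s<t$, the covariance matrix $\Omega$ of $(x_s,x_t)$ has determinant at least $\beta_s^2\beta_{t-s}^2$. Use the inequality $\frac12\mathbf z^\top\Omega^{-1}\mathbf z\ge\theta^\top\mathbf z-\frac12\theta^\top\Omega\theta$ with $\theta=\mathbf z/L$. When $z_1$ and $z_2$ lie in the support, it shows that the joint density is at most
$$\frac{L\,e^{\varepsilon_n^2|c_{st}|}}{\beta_s\beta_{t-s}}\,\varphi_L(z_1)\varphi_L(z_2).$$
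The prefactor is at most $C(n/s)^{1/2}[n/(t-s)]^{1/2}$, and it tends to one uniformly over $s,t-s\ge\delta n$. The diagonal terms contribute $O(\sup G_n)$. Hence the second moment is at most $r^2I_n^2+o(1)$. ∎

### A.3. Proofs of Lemmas A.1–A.4

*Proof of Lemma A.1.* We use Theorem 1.1 of Acosta (2014). Suppose a centred Gaussian field $Y$ on $[0,1]$ satisfies
$$|\operatorname{Cov}(Y_r,Y_{r'})+\log(\epsilon\vee|r-r'|)|\le C_0,$$
and $\mathbf E(Y_r-Y_{r'})^2\le C_0|r-r'|/\epsilon$ whenever $|r-r'|\le\epsilon$. That theorem gives, for small $\epsilon$, $k=\log(1/\epsilon)$ and all $y\ge0$,
$$\mathbf P\{\max Y\ge\sqrt2k-\tfrac3{\sqrt8}\log k+y\}\le Ce^{-cy},$$
with constants depending only on $C_0$.

Extend $\xi$ to all integers, and put $\tilde X_t=\sum_{l\le j<n}a_j\xi_{t-j}$. The condition on the coefficients gives
$$\operatorname{Cov}(\tilde X_t,\tilde X_{t+h})=\log\frac n{h\vee l\vee1}+O(1)\qquad(0\le h\le n).$$
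Using $|a_{j+h}-a_j|\le Chj^{-3/2}$, it also gives $\mathbf E(\tilde X_{t+h}-\tilde X_t)^2\le Ch/(l\vee1)$ for $h\le l\vee1$. Acosta's theorem thus applies to the linear interpolation of $\tilde X$, with $\epsilon=(l\vee1)/n$ and $k=\tau_l+O(1)$.

Since $(\log\tau)/\tau$ decreases for $\tau\ge e$, the centring is at most $v\tau_l+C$. Hence
$$\mathbf P\{\max_t\tilde X_t>v\tau_l+y\}\le Ce^{-cy}.$$
When $\epsilon$ is bounded below, the same bound follows from the increment estimate and the Dudley and Borell inequalities.

The field $\tilde X-X^l$ is symmetric and independent of $X^l$. So the bound holds for $X^l$ with $C$ doubled. Take $y=B+\psi_l$, and sum over $l$ and over both signs. ∎

*Proof of Lemma A.2.* Let $\Theta=\tau''-\tau'$, and let $d(\tau)$ be the distance from $\tau$ to the nearer endpoint. Then $\psi\le\psi_*+d^{1/20}$. After raising the endpoints and shifting $Z$, it suffices to treat $a,b\ge0$ with the constraint $Z\ge-d^{1/20}$, and to prove the bound $C(1+a)(1+b)/\Theta$.

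We pass to continuous time by a device used in Biskup and Louidor (2018). Given its grid values, $Z$ consists of independent bridges of bounded length. Each stays above its lower endpoint minus $1+d^{1/20}$ with probability at least $1-\exp\{-c(1+d^{1/20})^2\}$, where $d$ is evaluated at its left end. The product of these probabilities is bounded below. It therefore suffices to bound the probability that $Z\ge-C_1(1+d^{1/20})$ everywhere, for a suitable $C_1$.

By reflection, $\mathbf P\{\min Z\ge-2C_1\}\le2(a+2C_1)(b+2C_1)/\Theta$. In the remaining case the minimum $-y$ is attained at a point with $d\ge1$, and $0<y\le2C_1d^{1/20}$.

The joint density of $y$ and the location $\tau'+s$ of the minimum is
$$2f_{a+y}(s)f_{b+y}(\Theta-s)/\varphi_\Theta(b-a),\qquad f_x(s)=x(2\pi s^3)^{-1/2}e^{-x^2/2s}$$
(Karatzas and Shreve, 1991, Proposition 2.8.15). Because
$$\frac{(a+y)^2}s+\frac{(b+y)^2}{\Theta-s}\ge\frac{(b-a)^2}\Theta,$$
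this density is at most $C(a+y)(b+y)\Theta^{-1}d^{-3/2}$. The result follows since $\int_1^\infty s^{3/20-3/2}\,ds<\infty$. ∎

*Proof of Lemma A.3.* For $0\le z\le m+B$ put $\kappa=(m-z)_+$ and $\theta=z/L\in[0,2]$.

**(a) and (b).** Let $1\le l\le t$ and $\tau=\tau_l$. Suppose $X_t^l=v\tau-y$, where $y\ge-B-\psi_l$. Given also $x_t=z$, let $P$ be the probability that the constraints of $\Gamma_t$ at lags below $l$ hold. Apply Lemma A.2 to the distance between the forecast path and the line $\tau'\mapsto v\tau'+B$. This gives
$$P\le1\wedge\frac{C_B(1+y_+)(1+\kappa)(1+\psi_l)^2}{\beta_l^2}.\tag{7}$$
The conditional density of $x_t$ on those constraints is $k(y,z)=\varphi_{\beta_l^2}(z-v\tau+y)P$. Now
$$\frac{(z-v\tau+y)^2}{2\beta_l^2}\ge\theta(z-v\tau+y)-\frac{\theta^2\beta_l^2}2=\frac{z^2}{2L}-\frac{v^2\tau}2+\frac{(v-\theta)^2\tau}2+\theta y.$$
Also $l\asymp ne^{-\tau}$ and $e^{-\tau(1-v^2/2)}\asymp L^{-3\tau/2L}$. Therefore
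$$\frac{l\,k(y,z)}{q_n(z)}\le C\Big(\frac{L^{\beta_l^2/L}}{\beta_l^2}\Big)^{3/2}\,\frac{\beta_l^2P}{1+\kappa}\,e^{-(v-\theta)^2\tau/2-\theta y}.\tag{8}$$
The factor in parentheses is bounded, because $a_0^2\le\beta_l^2\le L$ and $(\log s)/s$ decreases for $s\ge e$.

If $\theta\ge1/2$, use the second bound in (7). If $\theta<1/2$, use $P\le1$, $\kappa\ge cL$ and $(v-\theta)^2\ge1/2$. For $y\ge0$, the left side of (8) is then at most
$$C_B\,[(1+\psi_l)^2e^{-y/4}+e^{-\tau/4}].\tag{9}$$
Taking $l=t$ and $y=v\tau_t$ proves (a).

For (b), the stated form follows from independent increments. We let $H_l$ vanish where the constraint at lag $l$ fails. If $\psi_l\ge D$, that constraint is $y\ge\psi_l$, and (9) is at most $C_Be^{-\psi_l/8}$. If $\psi_l<D$, then $y\ge-B-D$, and the same two cases bound (8) by $C_{B,D}$.

**(c).** Given $x_t=z$, the distance to the line is a bridge $Z$ on $[\tau_t,L]$, from $v\tau_t+B=O_{B,\delta}(1)$ to $B+m-z$. On $\Gamma_t\setminus\Gamma'_t$ there is an $l\in\mathcal L$ with $\psi_l\ge D$ and $Z(\tau_l)\in[-\psi_l,B+\psi_l]$.

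Put $d=\psi_l^{20}$, which exceeds $2\tau_t$ when $D$ is large. The density of $Z(\tau_l)$ is at most $Cd^{-1/2}$. Applying Lemma A.2 on each side of $\tau_l$ bounds the probability for this $l$ by
$$C_{B,\delta}\,\frac{\psi_l}{d^{1/2}}\cdot\frac{\psi_l^2}{\tau_l}\cdot\frac{\psi_l^2(1+\kappa)}{L-\tau_l}\le C_{B,\delta}\,d^{-5/4}\,\frac{1+\kappa}L.$$
Sum over the grid points with $d\ge D^{20}$, and use $\varphi_{\beta_t^2}\le C_\delta\varphi_L$.

**(d).** Here $Z$ starts at or above $1$ and ends at or above $1+\kappa$. It stays positive with probability at least $1-e^{-2(1+\kappa)/L}\ge c(1+\kappa)/L$. Moreover $\varphi_{\beta_t^2}(z)\ge c\varphi_L(z)$, because $L-\beta_t^2=O(1)$ and $z\le2L$. ∎

*Proof of Lemma A.4.* By symmetry, we may suppose that $Q(G_t\mathbf 1_{[0,\infty)})\ge1/2$ for at least half of the $t\in I$. Let $Y=\sum_{t\in I}G_t(x_t)\mathbf 1_{\Gamma'_t}$. Lemma A.3(c),(d) give $\mathbf EY\ge c_B$, for a large $D$ that depends only on $B$. Lemma A.3(b) gives
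$$\mathbf EY^2\le\Big(A+C_B\sum_{l\in\mathcal L}e^{-\psi_l/8}\Big)\mathbf EY\le(A+C_B)\,\mathbf EY.$$
The Paley–Zygmund inequality completes the proof. ∎

## Appendix B. Proofs of Theorems 4.1–4.3

We use the following consequence of optional stopping. If $h_t$ is $\mathcal F_t$-measurable, then
$$\mathbf E\Big[\Big(\sum_th_tu_{t+1}\Big)^2;\ \sum_th_t^2\le A\Big]\le A.\tag{10}$$
For any functions with $|F_n|\le1$, apply Proposition 3.1 to $n^{-1}(1+F_n)\mathbf 1\{|z|\le L^{3/4}\}$. Since $\max_t\mathbf P\{|x_t|>L^{3/4}\}\to0$, we obtain
$$\sup_{r\in[0,1]}\Big|\frac1n\sum_{t\le nr}F_n(x_t)-r\,\mathbf EF_n(x_n)\Big|\overset p\to0.\tag{11}$$
Uniformity in $r$ follows from boundedness of $F_n$.

### B.1. Proof of Theorem 4.1

Write $f=f_n$ and $V=N_n(f^2)$. By (11), w.p.a.1 at least $n/3$ of the $f(x_t)$ are nonnegative and at least $n/3$ are nonpositive. On this event $n\bar f^2\le3S$, so
$$S\le V\le4S.\tag{12}$$
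Since $\bar f^2\le V/n$, (a) is equivalent to $\max_tf(x_t)^2/V\overset p\to0$, with the convention $0/0=1$.

**(a) implies (b).** Suppose $Q\{f\ne0\}\le1$ along a subsequence. By Theorem 3.1(i), only $O_p(1)$ of the $f(x_t)$ are then nonzero, which contradicts (a). So for large $n$, continuity yields $b=b_n$ with $Q(1\wedge(f^2/b))=1$.

Fix $\varepsilon\in(0,1)$. If the set $\{f^2>\varepsilon b\}$ is visited, then
$$V/\max_tf(x_t)^2\le\varepsilon^{-1}N_n(1\wedge(f^2/b))=O_p(1).$$
By (a), the probability of such a visit must tend to zero. Theorem 3.1(iii), applied along subsequences, now gives $Q\{f^2>\varepsilon b\}\to0$.

**(b) implies (a).** Choose $\varepsilon_n\to0$ with $Q\{f^2>\varepsilon_nb\}\to0$, and put
$$h=b^{-1/2}f\,\mathbf 1\{f^2\le\varepsilon_nb\}.$$
Then $\sup|h|\to0$ and $Q(h^2)\to1$. Also, w.p.a.1, $h(x_t)=b^{-1/2}f(x_t)$ for all $t$. By Theorem 3.1(ii), all subsequential limits of $V/b$ are positive functions of $W$. This gives (a).

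**(b) implies (c) and the joint limit.** We first centre $h$. Since (11) holds for every bounded sequence, it also holds for
$$F_n=\sqrt n\,h\,\mathbf 1\{\sqrt n|h|\le A_n\},$$
provided $A_n\to\infty$ slowly enough. The part removed by this truncation changes the average by at most $N_n(h^2)/A_n=o_p(1)$.

Let $e_n=\mathbf EF_n(x_n)$ and $h_t=h(x_t)-e_n/\sqrt n$. The sequence $e_n$ is bounded, because $n^{-1/2}|\sum_t h(x_t)|\le N_n(h^2)^{1/2}$. Thus $\max_t|h_t|$ is bounded by a deterministic null sequence, and
$$\max_{k\le n}\Big|n^{-1/2}\sum_{t\le k}h_t\Big|\overset p\to0,\qquad\sum_th_t^2=N_n(h^2)-e_n^2+o_p(1)=S/b+o_p(1).\tag{13}$$
Put $M_n=\sum_th_tu_{t+1}$ and $V_n=\sum_th_t^2$. Then $T_n=M_n/V_n^{1/2}+o_p(1)$.

For each integer $A$, define $M_n^A$ and $V_n^A$ in the same way from $h_t^A=h_t\mathbf 1\{\sum_{s\le t}h_s^2\le A\}$. Pass to a subsequence along which $e_n$ converges and all these variables converge jointly with $(W_n,U_n)$. Denote their limits by $M$, $V_\infty$, $M^A$ and $V^A$. By (12) and (13), $V_\infty$ is a positive function of $W$.

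For real $\alpha,\alpha'$ and a step function $\vartheta$, let
$$\zeta_t=\alpha h_t^Au_{t+1}+n^{-1/2}[\alpha'(u_{t+1}-\rho\xi_{t+1})+\vartheta(t/n)\xi_{t+1}].$$
The conditional variances $\sigma_t^2=\mathbf E[\zeta_t^2\mid\mathcal F_t]$ are uniformly $o(1)$ and have a bounded sum. Hence $\prod_te^{i\zeta_t}/\mathbf E[e^{i\zeta_t}\mid\mathcal F_t]$ is bounded and has mean one. A second-order expansion of the characteristic function of $(\xi_1,u_1)$ shows that this product equals $\exp(i\sum\zeta_t+\frac12\sum\sigma_t^2)+o(1)$.

By (13), the cross terms in the variance vanish, so
$$\sum_t\sigma_t^2=\alpha^2V_n^A+\alpha'^2(1-\rho^2)+\int\vartheta^2+o_p(1).$$
Define
$$\Xi=\exp\{i\alpha M^A+\tfrac12\alpha^2V^A+i\alpha'[U-\rho W(1)]+\tfrac12\alpha'^2(1-\rho^2)\}.$$
Taking limits gives $\mathbf E[\Xi\,e^{i\int\vartheta\,dW}]=\mathbf E\,e^{i\int\vartheta\,dW}$ for every $\vartheta$. Therefore $\mathbf E[\Xi\mid W]=1$.

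On the $W$-measurable event $\{V_\infty<A\}$ we have $(M^A,V^A)=(M,V_\infty)$. Let $A\to\infty$. Conditionally on $W$, the variables $M$ and $U-\rho W(1)$ are then independent centred normals with variances $V_\infty$ and $1-\rho^2$. This proves the joint convergence.

**(c) implies (a).** Let the $u_t$ be random signs independent of $\xi$. Then $\mathbf ET_n^6\le15$ and $\mathbf ET_n^4\le3-2\mathbf E\Lambda_n^2$. Convergence to $N[0,1]$ forces $\mathbf ET_n^4\to3$, and so $\Lambda_n\overset p\to0$. ∎

### B.2. Proof of Theorem 4.2

By symmetry, take $\lambda>0$.

**(i).** Let $E=[m-\sqrt L-1,\ m-\sqrt L]$. By (2), $Q(E)\asymp\sqrt L\,e^{\sqrt{2L}}$. By Remark 3.1(a), $N_n(E)$ has this order in probability. W.p.a.1 we can therefore pair each observation in $E$ with a distinct nonpositive observation. This gives
$$S\ge\tfrac12N_n(E)\,[e^{\lambda(m-\sqrt L-1)}-1]^2.$$
Since $2\lambda\le\sqrt2$, it follows that $Se^{-2\lambda m}\overset p\to\infty$. By (3), $\Lambda_n\overset p\to0$, and Theorem 4.1 applies.

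**(ii).** Put $h(z)=e^{\lambda(z-m)}$, $h_t=h(x_t)$ and $V=\sum_th_t^2$. Since $2\lambda>\sqrt2$, (2) gives $Q(h^2\mathbf 1\{z\le m+B\})\le C_B$, and also
$$Q(h^2\mathbf 1\{z\le m-A_n\})\to0\quad\text{whenever }A_n\to\infty.\tag{14}$$
In both bounds the negative half-line contributes $O(ne^{-2\lambda m})=o(1)$. Theorem 3.1(i) and (3) now show that $\log V=O_p(1)$. Moreover,
$$n^{-1/2}\sum_th_t\le n^{1/2}e^{\lambda(L^{3/4}-m)}+\big[V\,N_n\{z>L^{3/4}\}/n\big]^{1/2}=o_p(1).$$
Hence $T_n=\tilde T_n+o_p(1)$, where $\tilde T_n=V^{-1/2}\sum_th_tu_{t+1}$.

For $0<\varepsilon\le1/4$, let $\chi_\varepsilon=1/\cosh(\varepsilon\log V)$. Splitting according to the integer part of $\log V$ and using (10) gives $\mathbf E\tilde T_n^2\chi_\varepsilon^2\le C_\varepsilon$.

The derivative of $V^{-1/2}\chi_\varepsilon$ with respect to $V$ is at most $-\frac14V^{-3/2}\chi_\varepsilon$. Since $a_j\ge0$, for $t<n$ we have
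$$\frac{\partial V}{\partial\xi_{t+1}}=2\lambda\sum_{s>t}a_{s-t-1}h_s^2\ge2\lambda a_0h_{t+1}^2.$$
The variable $h_t$ does not depend on $\xi_{t+1}$, and the sequence $u-\rho\xi$ is independent of $\xi$. Gaussian integration by parts therefore yields
$$\rho^{-1}\mathbf E[\tilde T_n\chi_\varepsilon]\le-\frac{\lambda a_0}2\,\mathbf E\Big[\chi_{1/4}V^{-3/2}\sum_{t<n}h_th_{t+1}^2\Big].\tag{15}$$

Let $t_*$ maximise $x_t$. By (3), $t_*\ge2$ w.p.a.1. The process $2x_t-x_{t-1}$ also has coefficients $j^{-1/2}+O(j^{-3/2})$, so Lemma A.1 bounds its maximum by $m+O_p(1)$. Since $x_{t_*}=m+O_p(1)$, this forces $x_{t_*-1}=m+O_p(1)$.

The term $t=t_*-1$ thus makes the right side of (15) at most $-c$ for all large $n$. Here $c>0$ does not depend on $\varepsilon$.

Suppose that $\tilde T_n\overset d\to T\sim N[0,1]$ along a subsequence. Along a further subsequence this holds jointly with $V\overset d\to V_\infty\in(0,\infty)$. Uniform integrability gives
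$$\rho^{-1}\mathbf E[T/\cosh(\varepsilon\log V_\infty)]\le-c.$$
Letting $\varepsilon\to0$ contradicts $\mathbf ET=0$. ∎

### B.3. Proof of Theorem 4.3

**(i), sufficiency.** Let $J(R)=\inf_{a}\int_{-R}^R(g-a)^2$. Apply Proposition 3.1 to the positive and negative parts of $n^{-1}L^{1/2}g^j\mathbf 1_{[-R,R]}$, for $j=0,1,2$. This gives
$$n^{-1}(2\pi L)^{1/2}S\ge J(R)+o_p(1),\tag{16}$$
and $J(R)>0$ for large $R$.

If $J$ is unbounded, then $SL^{1/2}/n\overset p\to\infty$. By (3) and (5), $\max_tg(x_t)^2=O_p(nL^{-1/2})$. Hence $\Lambda_n\overset p\to0$.

If $J$ is bounded, the minimising constants are bounded for $R\ge1$. Fatou's lemma then gives $g-a\in L^2(\mathbb R)$ for some $a$. Put $E_n=\{(g-a)^2>\varepsilon nL^{-1/2}\}$. Since $q_n\le CnL^{-1/2}$,
$$Q(E_n)\le C\varepsilon^{-1}\int_{E_n}(g-a)^2\to0.$$
So $\max_t[g(x_t)-a]^2=o_p(nL^{-1/2})$, and (16) again gives $\Lambda_n\overset p\to0$.

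**(i), counterexample.** Now $\limsup\omega/\omega_*=\infty$. We construct $g$ on disjoint intervals $E_k=[z_k,z_k+2k+1]$, setting
$$g(x)=\omega(z_k)\,e^{x-z_k-2k-1}\quad\text{on }E_k,$$
and $g=0$ elsewhere. Then $g\in\mathcal G(\omega)$.

Given the first $k-1$ intervals, let $J_k$ be the integral of $g^2$ over them. Choose $z_k>z_{k-1}+2k$, starting from a large $z_0$, so that
$$\omega(z_k)^2\ge ke^{4k}(1+J_k)\,\omega_*(z_k)^2.$$
Take $n=n_k$ with $m_n\in[z_k+k,z_k+k+1]$. On $E_k$ we have $g=H_kh$, where $h(z)=e^{z-m}$ and $H_k\ge\omega(z_k)e^{-k-1}$. Since $\omega_*(m)\le e^{k+1}\omega_*(z_k)$, (5) gives
$$H_k^2\ge ck(1+J_k)\,nL^{-1/2}.$$
By (14) with $\lambda=1$,
$$Q\big((g/H_k-h)^2\mathbf 1\{z<z_k\}\big)\le C/k+2Q(h^2\mathbf 1\{z\le m-k\})\to0.$$
By (3), w.p.a.1 no observation lies to the right of $E_k$. Hence $\sum_t[g(x_t)/H_k-h(x_t)]^2\overset p\to0$.

By (10) and the bounds in Section B.2, the slope statistics for $g$ and for $e^x$ differ by $o_p(1)$ along $n_k$. Since $1>1/\sqrt2$, Theorem 4.2(ii) completes the argument.

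**(ii), sufficiency.** By part (i), Theorem 4.1 applies, and we use the notation of its proof. By (12), (16) and tightness of $V/b$, we have $b\ge cnL^{-1/2}$. Also $|c_n|\le C\omega(\sqrt L)$, since $\mathbf P\{|x_n|\le\sqrt L\}>1/2$.

Subexponential growth and $q_n\le Cn\varphi_L$ give, for each $\varepsilon>0$ and all large $n$,
$$Q(f^2\mathbf 1\{|z|>\varepsilon L\})\le n^{1-\varepsilon^2/4}=o(b).$$
By Theorem 3.1(i), we may therefore restrict $h$ to $|z|\le\varepsilon'_nL$ for some $\varepsilon'_n\to0$, changing $N_n(h^2)$ by $o_p(1)$. Proposition 3.1 and (13) then show that every subsequential limit of $S/b$ is a constant. This constant is positive by (12).

Furthermore, $(n/b)^{1/2}\bar g=(n/b)^{1/2}c_n+e_n+o_p(1)$. So along subsequences the weights on $U_n$ and $T_n$ in (4) converge to constants whose squares sum to one. Since $U$ and $T$ are independent standard normals, $T_n^\mu\overset d\to N[0,1]$.

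**(ii), counterexample.** There are $\lambda\in(0,1/8)$ and $z_k\to\infty$ with $\omega(z_k)\ge e^{2\lambda z_k}$. Choose $n_k$ such that $L_k=\beta_{n_k}^2$ satisfies $\lambda L_k\in[z_k,z_k+1]$. Define
$$E_k=[\lambda L_k,3\lambda L_k],\qquad p_k(x)=e^{\lambda x-\lambda^2L_k},\qquad g=1+\sum_kp_k\mathbf 1_{E_k}.$$
By thinning the sequence, we arrange that $\lambda L_{k+1}>2L_k$ and $\sum_{i<k}\int_{E_i}p_i^2=o(L_k^{1/2})$.

On $E_k$ we have $p_k\le e^{2\lambda^2L_k}\le C\omega(z_k)$, so $g\in\mathcal G(\omega)$. Also $g(x)\le1+e^{\lambda|x|}$, so $\Lambda_n\overset p\to0$ by part (i).

Let $n=n_k$. W.p.a.1 no observation exceeds $2L$. By (6), $n^{-1}\sum_t\varphi_{\beta_t^2}\le C\varphi_L$. The function $p_k^2\varphi_L$ is the $N[2\lambda L,L]$ density, whose mass outside $E_k$ tends to zero. It follows that
$$n^{-1}\sum_t[g(x_t)-1-p_k(x_t)]^2\overset p\to0.$$
Since $\mathbf Ep_k(x_t)\le e^{-\lambda^2L/2}$, we obtain
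$$\bar g\overset p\to1,\qquad S/n=\mathcal M_n+o_p(1),\qquad\mathcal M_n:=n^{-1}\sum_tp_k(x_t)^2.$$

Apply Theorem 3.1(ii) to $n^{-1}p_k^2\mathbf 1_{E_k}$. Along a subsequence, $\mathcal M_n$ converges jointly with $(W_n,U_n,T_n)$ to a positive function $\mathcal M$ of $W$. By Theorem 4.1 and (4),
$$T_n^\mu\overset d\to\frac{\mathcal M^{1/2}U-T}{(1+\mathcal M)^{1/2}}.$$
This limit has mean $\rho\,\mathbf E[W(1)F(\mathcal M)]$, where $F(y)=[y/(1+y)]^{1/2}$.

It remains to show that the last expectation is positive. Let $\mathcal M'_n$ be the part of $\mathcal M_n$ with $t\ge n/2$. Gaussian moment formulae and (6) give $\mathbf E\mathcal M'_n\ge c$ and, since $4\lambda^2<1$, $\mathbf E\mathcal M_n^2\le C$. The derivative $F'$ is positive and decreasing. Gaussian integration by parts therefore gives, for any $A>0$,
$$\begin{aligned}\mathbf E[W_n(1)F(\mathcal M_n)]&=\frac{2\lambda}{n^{3/2}}\,\mathbf E\Big[F'(\mathcal M_n)\sum_tp_k(x_t)^2\sum_{j<t}a_j\Big]\\&\ge c\,\mathbf E[F'(\mathcal M_n)\mathcal M'_n]\\&\ge c\,F'(A)\big(\mathbf E\mathcal M'_n-A^{-1}\mathbf E\mathcal M_n^2\big).\end{aligned}$$
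For a large fixed $A$, this is bounded away from zero. Uniform integrability gives $\mathbf E[W(1)F(\mathcal M)]>0$. ∎
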